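# When Can Linear and Integer Programs Be Compressed? Sharp Bounds on the Decision-Relevant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program (LP) or integer program (IP) that is solved repeatedly can be restricted to the affine hull of its optimizers, and this hull can be learned from data. Existing guarantees depend on the dimension of the hull but give no reason for it to be small. We bound this dimension in advance. For an arbitrary constraint matrix with a smoothed nominal cost and right-hand side, we show that small regret between instances forces a small *exact* reformulation, in both variables and constraints. When the data depend smoothly on $r$ features, its size is $\widetilde O(\Lambda^{\max\{1/3,\;r/(2r+2)\}})$ at any fixed failure probability, where $\Lambda$ measures the variation of the data. The exponent is optimal for every $r$. This reveals a threshold: every smoothed LP is compressible under a small variation driven by two features, while three features can force almost full dimension. For binary programs the threshold lies between one and two features. For Gaussian constraint matrices there is no threshold. Any cost distribution of relative spread $\sigma$ needs only $\widetilde O(\sigma^{2/3}d)$ of the $d$ variables, and this is tight.

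## 1 Introduction

Models for routing, dispatch and allocation are often re-solved many times with the same constraint matrix and slightly different data. Ye and Bennouna [1] showed how to exploit this without losing optimality, by restricting the program to the affine hull of the optimizers seen so far. Suppose the reachable optimizers span an affine space of dimension $d^\star$, the *decision-relevant dimension* [2, 3]. Then after $n$ samples the restriction is exact with probability $1-\widetilde O(d^\star/n)$.

In the experiments of [1], the learned dimension is often a small fraction of the number $d$ of variables. The theory does not explain this. It takes $d^\star$ as given, and computing $d^\star$ is NP-hard [4]. We therefore ask:

> Knowing only how much the data vary, and how many features drive the variation, how many variables does an exact reformulation need?

In the worst case it needs all of them, since arbitrarily small costs reach every vertex of a cube. To rule out such ties, we use smoothed analysis. The nominal cost and right-hand side receive random noise once. After that, the instances vary around them according to an arbitrary distribution. Our main upper bounds leave the constraint matrix unperturbed and involve no condition number.

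It is not enough to show that each new optimal basis is close to the nominal one. Different instances can move different constraints, and one reformulation has to accommodate nearly all instances. Our results determine when these changes accumulate.

### 1.1 Our contributions

1. **Small regret implies exact compression.** For every constraint matrix and every distribution of instances, we bound the size and failure probability of a learned reformulation by the regret of swapping solutions between nearby instances (Theorem 2). The bound applies to the learner of [1]. Our learner also removes constraints and allows the right-hand side to change, an extension left open in [1].

2. **The optimal exponent for every number of features.** We derive the exponent $\max\{1/3,\,r/(2r+2)\}$ and show that it cannot be lowered (Theorems 5 and 6). It never exceeds $1/2$. For $r\le2$ we also bound $d^\star$ itself.

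3. **Thresholds for LPs and IPs.** Compressibility under a small variation is guaranteed up to two features for LPs and one feature for binary programs. Both guarantees fail with one more feature (Theorems 6 and 7).

4. **A tight answer for random LPs.** For Gaussian matrices, we determine the dimension needed up to logarithmic factors (Theorem 8).

The table summarizes items 3 and 4, with $\sigma$ the relative size of the variation.

| Feasible region | Costs | Variables needed |
|---|---|---|
| any smoothed LP | at most 2 features | $\widetilde O(\sigma^{1/3}d)$ |
| some smoothed LP | 3 features, $\sigma=\widetilde O(d^{-1/7})$ | $\widetilde\Omega(d)$ |
| any binary program | 1 feature | $O(\sigma d)$ |
| some binary program | 2 features, $\sigma=O(d^{-1/7})$ | $\widetilde\Omega(d)$ |
| Gaussian LP | any distribution | $\widetilde O(\sigma^{2/3}d)$, tight |

### 1.2 Related work

**Decision-sufficient representations.** Bennouna et al. [2, 3] identified the decision-relevant subspace. Ye, Amin and Ozdaglar [4] and Ye and Bennouna [1] learn it from samples. To our knowledge, no earlier result bounds its dimension for general constraint matrices in terms of the variation of the data.

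**Learning reduced LPs.** Sakaue and Oki [5] prove generalization bounds for learned projections, without bounding the dimension needed. Alabi et al. [6] keep only the constraints that were tight in past instances, and our learner is a two-sided version of their rule. Its leave-one-out analysis is standard [7].

**Smoothed analysis and sensitivity.** Our isolation lemma follows Mulmuley, Vazirani and Vazirani [8] and Beier and Vöcking [9]. Spielman and Teng [10] bound small slacks and multipliers in smoothed LPs. Bach and Huiberts [11] and Bach et al. [12] combine such bounds to analyze the simplex method, and we borrow their idea of charging a basis change to a slack times a multiplier. We apply isolation to extremes over whole sets of instances, and combine it with chaining in the style of Dudley [13]. Friedlander [14] bounds the radius within which a smoothed binary optimizer does not change at all. Deterministic rules for fixing variables depend on circuit imbalances [15]. A cubic relation between excess cost and distance was predicted for random matching and TSP by Aldous and Percus [16].

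## 2 Preliminaries

Fix $A\in\mathbb R^{m\times d}$ of rank $d$, with rows $a_i$ of Euclidean norm at most one. An instance $I=(b,c)$ is the LP
$$\min\{c^\top x: Ax\le b\}.$$

**Definition 1 (Smoothed family).** The nominal right-hand side $b_0$ has independent coordinates with densities at most $\phi$. The nominal cost $c_0\sim N(\bar c,\tau^2I)$ is independent of $b_0$, with $\bar c$ arbitrary. Both are drawn once. The instances are $(b_0+\beta,\,c_0+\xi)$, where the shifts $(\beta,\xi)$ are i.i.d. from any distribution and independent of $(b_0,c_0)$. We put
$$\psi=\frac1{\tau\sqrt{2\pi}},\qquad \kappa=\phi\psi m^2 .$$

We fix an event $\mathcal G$, determined by the nominal data, on which every instance of the family has an optimal solution. Outside $\mathcal G$, random quantities are set to zero and failures are not counted. In the simplest case $\mathcal G$ has probability one.

For a fixed shift, the instance is almost surely nondegenerate. It then has a unique optimizer $x$, whose tight constraints form a basis $B$. Its slacks $s=b-Ax$ and multipliers $y\ge0$ satisfy $A^\top y=-c$, and
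$$i\in B\iff y_i>0\iff s_i=0.$$
The *swap regret* of two instances is
$$e(I,I'):=y^\top s'+y'^\top s=(c-c')^\top(x'-x)+(b-b')^\top(y'-y).\tag{1}$$
The second expression follows by expanding $-(y-y')^\top(s-s')$. If only the cost varies, $e(I,I')$ is the total loss when the two instances exchange their solutions. For i.i.d. instances $I_1,I_2,\dots$, define
$$\epsilon_n:=\mathbb E\min_{j\le n}e(I_j,I_{n+1}).$$

When only the cost varies, $k^\star(\rho)$ denotes the least dimension of an affine subspace that contains the optimizer with probability at least $1-\rho$, given the nominal data. By [1], it is the smallest number of variables in an affine reformulation that is exact with this probability. For a cost set $\mathcal C$, $d^\star(\mathcal C)$ is the dimension of the affine hull of all its optimizers.

The letters $C$ and $C'$ denote positive constants that may change from line to line. The notations $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

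## 3 LP and IP Compression under Smoothed Data

Proofs of the theorems are deferred to Appendix A.

### 3.1 Exact reduction from small regret

**Algorithm 1 (Two-sided compression).**

1. Solve the training instances $I_1,\dots,I_n$.
2. Let $T_n$ be the constraints tight in all of them. Let $J_n$ be the *unstable* constraints, which are tight in some but not all.
3. For a new instance $(b,c)$, solve $\min\{c^\top x: A_{T_n}x=b_{T_n},\ A_{J_n}x\le b_{J_n}\}$.

After the equalities are eliminated, the reduced LP has $d-|T_n|\le|J_n|$ variables and $|J_n|$ inequalities. We call $|J_n|$ its size. It *fails* if its optimizer set differs from that of the new instance. A wrong answer is always detected by checking the dropped constraints and the signs of the multipliers on $T_n$.

**Theorem 2 (Regret controls exact dimension).** Let $n=2^t\ge2$ and
$$D_n:=5\sum_{j=0}^{t}\bigl(\kappa\,2^j\epsilon_{2^j}\bigr)^{1/3}.$$
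For every smoothed family, $\mathbb E|J_n|\le D_n$, and Algorithm 1 fails with probability at most $D_n/n$.

If only the cost varies, the affine hull of the $n$ training optimizers, which is the subspace learned in [1], has expected dimension at most $D_n$. It misses the next optimizer with probability at most $2D_n/n$.

These probabilities are over the nominal data, the training sample and the test instance. Since $\epsilon_n\le\epsilon_1$, we have $D_n\le25(\kappa\epsilon_1n)^{1/3}$. Taking the least admissible $n$ for which this is at most $\rho n$ gives the following.

**Corollary 3 (Arbitrary distributions).** Failure probability $\rho$ is achieved with expected size $O\bigl(1+\sqrt{\kappa\epsilon_1/\rho}\bigr)$.

**Example 4 (The square root is necessary).** A *smoothed box* is $\{\ell\le x\le u\}$ with independent $\ell_i\sim U[-\frac12,\frac12]$ and $u_i\sim U[\frac32,\frac52]$. Let $M=\log d$ and $c_0\sim N(M\mathbf 1,I)$. With probability $2\rho$, lower one uniformly chosen cost by $2M$. With high probability over $c_0$, this produces $d$ affinely independent optimizers, each of probability $2\rho/d$. Hence $k^\star(\rho)\ge d/2-1$. On the other hand $\epsilon_1=O(\rho\log d)$, so Corollary 3 gives $\widetilde O(d)$.

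### 3.2 Data driven by a few features

In contextual optimization, the data are functions of a feature vector. Let $(\xi,\beta)=\Phi(\theta)$, where $\Phi$ is twice continuously differentiable. Assume that $\theta\in[0,1]^r$ has a density bounded above and below by positive constants.

Let $H$ be a number with the following property on $\mathcal G$. For any two optimal primal-dual pairs $z=(x,y)$ and $z'=(x',y')$ occurring in the family, the function $\theta\mapsto\Phi(\theta)^\top(z-z')$ has gradient and Hessian of norm at most $H$. Put
$$\Lambda:=\kappa H,\qquad \alpha_r:=\max\Bigl\{\frac13,\ \frac r{2r+2}\Bigr\}.$$

**Theorem 5 (Feature law).** With constants depending only on $r$ and the density bounds,
$$D_n\le C\Lambda^{1/3}\cdot\begin{cases}1,&r=1,\\ \log n,&r=2,\\ n^{(r-2)/(3r)},&r\ge3.\end{cases}$$
Consequently, Algorithm 1 achieves failure probability $\rho$ with expected size
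$$O(1+\Lambda^{1/3}),\qquad O\Bigl(1+\Lambda^{1/3}\log\tfrac{2+\Lambda}{\rho}\Bigr),\qquad O\Bigl(1+\Lambda^{\alpha_r}\rho^{-\frac{r-2}{2r+2}}\Bigr)$$
in the three cases.

If $r\le2$ and only the cost varies, the whole cost set $\mathcal C=c_0+\xi([0,1]^r)$ satisfies
$$\mathbb E\,d^\star(\mathcal C)\le C\Lambda^{1/3}\log(2+\Lambda).$$

To interpret this, consider the *standard scaling*:

- $m=O(d)$ and $\phi,\psi=O(1)$;
- only the cost varies, and the feasible region has diameter $O(\sqrt d)$;
- the first two derivatives of $\xi$ have norm at most $\sigma\sqrt d$.

Then $\Lambda=O(\sigma d^3)$. With two features, $\mathbb E\,d^\star=\widetilde O(\sigma^{1/3}d)$ for every constraint matrix. The next theorem shows that this conclusion fails with three features.

**Theorem 6 (Sharpness).** For each $r\ge1$ there is a constant $\rho_r>0$ such that the following families exist for arbitrarily large $d$. In both, $\theta$ is uniform and only the cost varies.

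(a) A smoothed family with $r$ features and $\Lambda^{\alpha_r}=\widetilde O(d)$, for which $k^\star(\rho_r)=\Omega(d/\log d)$ with probability $1-o(1)$.

(b) A smoothed family with three features, in the standard scaling with $\sigma=O(d^{-1/7}\log d)$, for which $k^\star(\rho_3)=\Omega(d/\log d)$ with probability $1-o(1)$.

The lower bounds hold for every affine subspace, however it is computed. By (a), the exponent $\alpha_r$ cannot be lowered for any $r$.

### 3.3 Integer programs

Now let the feasible set be any nonempty subset of $\{0,1\}^d$. The nominal cost $c_0$ has independent coordinates with densities at most $\psi$, and $c=c_0+\xi(\theta)$.

**Theorem 7 (Threshold for binary programs).**

(a) Suppose $\theta\in[0,1]$ has any distribution and $\|\xi'\|_\infty\le\sigma$. For every $n$, the affine hull of $n$ training optimizers has expected dimension at most $\psi\sigma d$. It misses the next optimizer with probability at most $2\psi\sigma d/n$.

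(b) For arbitrarily large $d$, there is a binary program with polynomially many linear constraints and the following property. The nominal noise is standard Gaussian, $\theta$ is uniform on $[0,1]^2$, and $\xi$ is linear with coefficients of size $O(d^{-1/7})$. Yet $k^\star(1/2)=\Omega(d/\log^2d)$ with probability $1-o(1)$.

Part (a) is a direct consequence of the classical isolation argument [8, 9]. The new statement is (b).

### 3.4 Random constraint matrices

The LPs in Theorem 6 are built so that different instances release different constraints. This does not happen with independent random rows.

Let $m=\alpha d$ for a sufficiently large constant $\alpha$. Draw $a_i\sim N(0,I/(4d))$ and $b_i\sim U[1,2]$ independently. Fix any $c_0$ with $\|c_0\|=\sq d$, and let $1/d\le\sigma\le1/4$. Write $x(c)$ for the optimizer under cost $c$.

**Theorem 8 (Gaussian LPs).** The following hold for large $d$.

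(a) There is a face $F$ of the feasible region with $\mathbb E\dim F=O(\sigma^{2/3}d\log^{5/2}d)$ such that
$$\mathbb P_{A,b}[x(c)\in F]\ge1-d^{-10}\quad\text{for every }c\text{ with }\|c-c_0\|\le2\sigma\sqrt d.$$

(b) If $c=c_0+\sigma g$ with $g\sim N(0,I)$, then $\mathbb E\,k^\star(1/2)=\Omega(\sigma^{2/3}d/\log^6d)$.

Take any cost distribution supported on the ball in (a). By Markov's inequality, with probability $1-d^{-5}$ over the LP, the face $F$ is exact with probability $1-d^{-5}$. The costs in (b) lie in this ball except with exponentially small probability. For these costs, moving $\rho$ from $1/2$ down to $d^{-5}$ therefore changes the expected dimension needed by only logarithmic factors.

## 4 Conclusion

We bounded the size of exact reformulations in terms of the variation of the data, found the optimal exponent for each number of features, and located the thresholds at which compressibility can fail.

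Three limitations remain. The bounds for arbitrary matrices require nominal noise and weaken as it shrinks. Theorem 6 matches Theorem 5 where the bound reaches $d$; this settles the exponent of $\Lambda$, but not every intermediate relation between $m$ and $H$. Finally, we do not know which structured matrices, such as network matrices, share the behavior of Theorem 8.

## A Deferred proofs

### A.1 Proofs for Subsection 3.1

The bounds in the following lemma do not depend on the number of instances.

**Lemma 9 (Isolation for a set of instances).** Fix a constraint $i$ and finitely many shifts. Let $Y$ be the minimum or the maximum of $y_i$ over the corresponding instances. Let $S$ be the minimum or the maximum of $s_i$. Then, for every $h>0$,
$$\mathbb P[0<Y\le h]\le\psi h,\qquad \mathbb P[0<S\le h]\le\phi h.$$

*Proof.* For the first bound we may assume $a_i\ne0$. Write $c_0=c'-\zeta a_i$ with $c'\perp a_i$, and condition on $b_0$ and $c'$. The variable $\zeta$ is Gaussian with standard deviation $\tau/\|a_i\|\ge\tau$, so its density is at most $\psi$.

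Suppose an instance has $y_i>0$. Increasing $\zeta$ by $t$ keeps its basis optimal and increases $y_i$ by $t$. Hence, once $Y$ is positive, it grows at least as fast as $\zeta$. The values of $\zeta$ with $0<Y\le h$ therefore lie in an interval of length $h$.

Similarly, if an instance has $s_i>0$, then increasing $b_{0,i}$ by $t$ keeps its solution optimal and increases $s_i$ by $t$. The values of $b_{0,i}$ with $0<S\le h$ also lie in an interval of length $h$. ∎

**Lemma 10 (One doubling).** For every $n\ge1$,
$$\mathbb E|J_{2n}\setminus J_n|\le5(\kappa n\epsilon_n)^{1/3}.$$

*Proof.* Call $I_1,\dots,I_n$ old and $I_{n+1},\dots,I_{2n}$ new. Superscripts index instances. A constraint $i\in J_{2n}\setminus J_n$ is of one of two types.

- It is tight in every old instance. Then put $Y=\min_{j\le n}y_i^j$ and $S=\max_{l>n}s_i^l$.
- It is slack in every old instance. Then put $S=\min_{j\le n}s_i^j$ and $Y=\max_{l>n}y_i^l$.

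In both cases $Y,S>0$. Fix $t>0$, and call $i$ *shallow* if $Y\le t/(\psi m)$ or $S\le t/(\phi m)$. Apply Lemma 9 conditionally on the shifts, once for each type and each of $Y$ and $S$. The expected number of shallow constraints is at most $4t$.

For each new instance $l$, let $\pi(l)\le n$ minimize $e(I_{\pi(l)},I_l)$. Suppose $i$ is not shallow, and let $l$ attain the maximum in its definition. Then the $i$th term of
$$e(I_{\pi(l)},I_l)=\sum_i\bigl(y_i^{\pi(l)}s_i^l+y_i^ls_i^{\pi(l)}\bigr)$$
is at least $YS>t^2/\kappa$. All terms are nonnegative. So there are at most $(\kappa/t^2)\sum_le(I_{\pi(l)},I_l)$ such constraints, and
$$\mathbb E|J_{2n}\setminus J_n|\le4t+\kappa n\epsilon_n/t^2.$$
Take $t=(\kappa n\epsilon_n)^{1/3}$, or let $t\downarrow0$ if $\epsilon_n=0$. ∎

*Proof of Theorem 2.* The sets $J_n$ increase and $J_1=\emptyset$. Summing Lemma 10 over doublings gives $\mathbb E|J_n|\le\mathbb E|J_{2n}|\le D_n$.

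Suppose $J_{n+1}=J_n$. The basis $B$ of $I_{n+1}$ then satisfies $T_n\subseteq B\subseteq T_n\cup J_n$, so its optimizer $x$ is feasible for the reduced LP. Every other feasible point $x'$ of the reduced LP satisfies
$$c^\top(x'-x)=\sum_{i\in B}y_i(b_i-a_i^\top x')>0.$$
Thus the reduction is exact.

Among $I_1,\dots,I_{n+1}$, call an instance essential if deleting it changes the unstable set. Since $n+1\ge3$, each unstable constraint makes at most one instance essential. Exchangeability gives
$$\mathbb P[J_{n+1}\ne J_n]\le\frac{\mathbb E|J_{n+1}|}{n+1}\le\frac{D_n}n.$$

If only the cost varies, the first $n$ optimizers satisfy the independent equalities $T_n$. Their affine hull $V_n$ therefore has dimension at most $|J_n|$. If $n+1$ points span dimension $k$, then at most $2k$ of them lie outside the hull of the others: none if $k=0$, and at most $k+1$ otherwise. Hence
$$\mathbb P[x^{n+1}\notin V_n]\le\frac{2\,\mathbb E\dim V_{n+1}}{n+1},\tag{2}$$
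which is at most $2D_n/n$. ∎

### A.2 Proofs for Subsection 3.2

**Lemma 11.** In the feature model, $\epsilon_n\le CHn^{-2/r}$.

*Proof.* Condition on nominal data in $\mathcal G$. Let $z(\theta)$ be the optimal primal-dual pair at $\theta$, and fix one such pair $z_*$. Put
$$p(\theta)=D\Phi(\theta)^\top(z(\theta)-z_*),$$
so that $\|p(\theta)\|\le H$. Apply Taylor's theorem in (1) to $\Phi(\cdot)^\top(z(\theta)-z_*)$ at $\theta$, and to $\Phi(\cdot)^\top(z(\theta+w)-z_*)$ at $\theta+w$. This gives
$$e(\theta,\theta+w)\le w^\top\bigl(p(\theta)-p(\theta+w)\bigr)+H\|w\|^2.$$
Integrate over $Q_w=\{\theta\in[0,1]^r:\theta+w\in[0,1]^r\}$. The two integrals of $p$ cancel except on the symmetric difference of $Q_w$ and $Q_w+w$, whose volume is at most $2\|w\|_1$. Therefore
$$\int_{Q_w}e(\theta,\theta+w)\,d\theta\le CH\|w\|^2.$$

Now pair the test feature with its nearest training feature. A ball of radius $u\le\sqrt r$ centered in the cube has probability at least $u^r/C'$. Since $e\ge0$ and the density is bounded,
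$$\epsilon_n\le CHn\int_{\|w\|\le\sqrt r}\|w\|^2e^{-(n-1)\|w\|^r/C'}\,dw\le CHn^{-2/r}.\qquad∎$$

*Proof of Theorem 5.* By Lemma 11, the $j$th term of $D_n$ is at most $C\Lambda^{1/3}2^{j(r-2)/(3r)}$. Summing gives the three bounds on $D_n$. For the size bounds, take the least power of two $n\ge2$ for which the bound on $D_n$ is at most $\rho n$. For $r\ge3$, this gives $n=O(1+(\Lambda/\rho^3)^{\alpha_r})$.

For the last claim, draw $n$ training features. Let $\gamma_n$ be the largest distance from a point of the cube to the sample. For $r\le2$, a union bound over a grid gives $\mathbb E\gamma_n\le Cn^{-1/3}$. Let $Y_i=\min_{j\le n}y_i^j$, and let $S_i$ be the supremum of the $i$th slack over all optimizers of all costs in $\mathcal C$. Every such optimizer satisfies the equalities $i\in T_n$ that have $S_i=0$. Thus
$$d^\star(\mathcal C)\le|J_n|+|\{i\in T_n:S_i>0\}|.$$

Let $x$ be optimal for some $c\in\mathcal C$, and let $j$ be the training instance nearest in feature space. Then
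$$Y_i\,(b_i-a_i^\top x)\le(c^j)^\top(x-x^j)\le(c^j-c)^\top(x-x^j)\le H\gamma_n.$$
So $Y_iS_i\le H\gamma_n$, and one of $\psi Y_i$ and $\phi S_i$ is at most $\sqrt{\phi\psi H\gamma_n}$.

The proof of Lemma 9 also applies to the supremum $S_i$, because relaxing a constraint preserves the optimality of any solution at which it is slack. Conditional on the features, the expected number of $i\in T_n$ with $S_i>0$ is therefore at most $2\sqrt{\Lambda\gamma_n}$. Taking for $n$ the least power of two above $2+\Lambda$ proves the claim. ∎

*Proof of Theorem 6.*

**The common construction.** Divide $[0,1]^r$ into $q^r$ equal subcubes. Assign to each a cluster of $\nu$ variables, and let $p(i)$ be the center of the subcube of variable $i$. Put
$$N=\nu q^r,\qquad M=\log N,\qquad K=12Mq^2.$$
We will always have $\nu\ge\log^2N$. Use the smoothed box of Example 4 in dimension $N$, with costs
$$c_i(\theta)=K\|\theta-p(i)\|^2-t_i+g_i.\tag{3}$$
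Here the $g_i$ are the standard Gaussian nominal noise, and the $t_i$ are drawn independently and uniformly from $[M,2M]$.

Variable $i$ is at its upper bound when $K\|\theta-p(i)\|^2$ is below its threshold $t_i-g_i$, and at its lower bound when it is above. The thresholds have density at least $1/(2M)$ on $[1.1M,1.9M]$. Hence, with probability $1-o(1)$:

- all $|g_i|\le M/10$;
- in every cluster, each subinterval of $[1.1M,1.9M]$ of length $CM\log N/\nu$ contains a threshold.

Fix values $t_i$ for which this holds with probability $1-o(1)$ over $g$, and let $\mathcal G$ be that event.

Outside the subcube of $i$ we have $K\|\theta-p(i)\|^2\ge3M$. So at most one cluster has variables at their upper bounds. Within a cluster, the possible sets of such variables are nested. Consequently, distinct vertex optimizers are affinely independent. Moreover, any two optimizers differ in at most $2\nu$ coordinates, so $H=O(\nu K)$.

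The shells $\{\theta:1.2M\le K\|\theta-p\|^2\le1.8M\}$ around the centers have a total volume $2\rho_r>0$ that depends only on $r$. By the spacing of the thresholds, each optimizer accounts for at most
$$Cq^{-r}\frac{\log N}{\nu}=C\frac{\log N}N$$
of this volume. A subspace that is exact with probability $1-\rho_r$ must therefore contain $\Omega(N/\log N)$ affinely independent points.

**Part (a).** For $r\ge2$, take $\nu=\lceil\log^3q\rceil$. Then $H=\widetilde O(N^{2/r})$ and $\Lambda=\widetilde O(N^{(2r+2)/r})$. For $r=1$, take $q=1$ and $\nu=N$, so that $\Lambda=\widetilde O(N^3)$.

**Part (b).** Take $r=3$ and $\nu=q^4$, so $N=q^7$. We move all dependence on $\theta$ into the costs of four new variables. Put $\gamma=\nu/\sqrt N=\sqrt q$, and
$$w_0=K(1+\|\theta\|^2),\quad v_{0i}=1,\qquad w_j=2K(1+\theta_j),\quad v_{ji}=-p_j(i)\quad(j=1,2,3).$$
Then $\sum_jw_jv_{ji}-K\|\theta-p(i)\|^2$ does not depend on $\theta$.

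Add variables $z_0,\dots,z_3$ with costs $\gamma w_j(\theta)+g_j'$, where the $g_j'$ are standard Gaussian. Add the constraints
$$\frac{\sum_iv_{ji}x_i-\gamma z_j}{2\sqrt N}\le\omega_j,\qquad \pm z_j\le10\sqrt N+\omega_j^\pm,$$
with all $\omega$'s independent and uniform on $[0,1]$. Every row has norm at most one. Give $x_i$ the $\theta$-independent cost obtained by subtracting $\sum_jw_jv_{ji}$ from (3).

First ignore the bounds on $\pm z_j$. With probability $1-o(1)$, all $|g_j'|\le\log N$. The cost of each $z_j$ is then positive, so its first constraint is tight. Eliminating $z$ recovers (3), except that the thresholds in each cluster move by a common amount $O(\log N/\gamma)=o(1)$. The lower bound above still holds.

With probability $1-o(1)$, we also have $|\sum_iv_{ji}\ell_i|\le\nu$ for each $j$. Every optimizer then has $|\sum_iv_{ji}x_i|\le4\nu$, and hence $|z_j|\le5\sqrt N$. So restoring the bounds on $\pm z_j$ changes nothing. We include these two events in $\mathcal G$.

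The LP has $d=N+4$ variables, $2N+12$ constraints and diameter $O(\sqrt d)$. The first two derivatives of its cost have norm
$$O(\gamma K)=O(q^{5/2}\log N)=O(d^{-1/7}\log d)\cdot\sqrt d.\qquad∎$$

### A.3 Proofs for Subsection 3.3

*Proof of Theorem 7.*

**Part (a).** Change one cost coordinate $c_i$ by $\eta_i$. The best solution with $x_i=0$ and the best solution with $x_i=1$ both stay the same. The optimizer changes only if $c_i$ crosses a threshold determined by the other coordinates, which has probability at most $\psi|\eta_i|$. Changing the coordinates one at a time, a fixed shift $\eta$ changes the optimizer with probability at most $\psi\|\eta\|_1$.

Condition on the sampled features and sort them. The shifts between consecutive features have total $\ell_1$-norm at most $\sigma d$. The expected number of distinct optimizers is thus at most $1+\psi\sigma d$. This bounds the dimension, and (2) bounds the failure probability.

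**Part (b).** Let $N=M^7$ for a large integer $M$, and put $\sigma=1/M$. The variables are $x,x'\in\{0,1\}^N$ and $M$ blocks of $N/M$ further bits, so $d=3N$.

All bits in a block are equal, and the blocks equal to one form an initial segment $1,\dots,j$. Call $j\in\{0,\dots,M\}$ the *regime*. In regime $j$, we require $x_u=x'_{u+j}$ for all $u$, with indices modulo $N$. The indicator $\chi_j$ of regime $j$ is an affine function of the block bits. So this requirement is given by the linear constraints $\pm(x_u-x'_{u+j})\le1-\chi_j$.

The cost of $x_u$ is $g_u+\sigma\theta_1$, and the cost of $x'_u$ is $g'_u$. Each bit of block $j$ costs $\sigma(j/M-\theta_2)$ plus its own noise. All noise terms are independent standard Gaussians. Put $G_{uj}=g_u+g'_{u+j}$. The best solution in regime $j$ has $x_u=1$ exactly when $G_{uj}<-\sigma\theta_1$.

For fixed $j$, the $G_{uj}$ are i.i.d. $N(0,2)$. The following therefore hold with probability $1-o(1)$.

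1. Uniformly in $j$ and $\theta_1$, the sum $\sum_u\min(0,G_{uj}+\sigma\theta_1)$ is within $C\sqrt{N\log N}$ of its mean, which does not depend on $j$. The total noise in each block obeys the same bound. (Use Gaussian concentration and a grid of spacing $1/N$ in $\theta_1$.)
2. For each $j$, every subinterval of $[-\sigma,0]$ of length $C\log N/N$ contains some $G_{uj}$.
3. For each $u$, at most $\log N$ regimes have $G_{uj}\in[-\sigma,0]$. (Given $g_u$, their number is binomial with mean at most one.)

Compare regime $j$ with its neighboring regimes. Moving $\theta_2$ by $1/M$ changes the cost of a block by $N/M^3=N^{4/7}$, which exceeds the errors in item 1. So regime $j$ can be optimal only if $|\theta_2-j/M|\le2/M$. With item 2, every optimizer has probability at most
$$\frac4M\cdot\frac{C\log N}{\sigma N}=\frac{4C\log N}{N}.$$
A subspace $V$ that is exact with probability $1/2$ thus contains $\Omega(N/\log N)$ optimizers of positive probability.

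Within each regime, order these optimizers by $\theta_1$ and take consecutive differences. There are only $M+1$ regimes, so this gives $\Omega(N/\log N)$ directions of $V$. Within one regime, their $x$-parts are nonzero and have disjoint supports. By item 3, each coordinate $u$ lies in at most $\log N$ supports overall.

Repeatedly select a remaining direction and a coordinate in its support, and discard all other directions that use this coordinate. The selected directions form a triangular system, so they are linearly independent. Hence $\dim V=\Omega(N/\log^2N)$. ∎

### A.4 Proofs for Subsection 3.4

Write $X=\{x:Ax\le b\}$, $x_0=x(c_0)$ and $L=\log d$. In this subsection, "with high probability" means with probability at least $1-d^{-20}$.

Let $\mathcal H$ be the event that all $\|a_i\|\le1$, that $\|A\|\le C$, and that $X$ lies in the ball of radius $C\sqrt d$ about the origin. It has probability $1-e^{-\Omega(d)}$. The first two properties are standard Gaussian estimates. For the third, concentration and a net argument give $\sum_i(a_i^\top u)_+\ge m/(C\sqrt d)$ for every unit vector $u$, once $\alpha$ is large. This bounds $X$ because $b\le2$.

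We first show that one new optimizer is close to $x_0$. The proof of Theorem 8 then passes from closeness to a fixed subspace.

**Lemma 12.** Fix $c$ with $\|c-c_0\|\le2\sigma\sqrt d$. With high probability,
$$\|x(c)-x_0\|\le R:=C\sigma^{2/3}\sqrt d\,L^2.$$
The same holds for the LP with $m-1$ rows.

*Proof.* By rotation invariance, the probability depends only on the angle between $c$ and $c_0$. We may therefore take $c_0\sim N(0,I)$ and $c=c_0+t\|c_0\|u$. Here $t\le3\sigma$ is fixed, and $u$ is a uniform unit vector orthogonal to $c_0$. Let $B_0$ be the basis of $x_0$. A vertex has *distance* $k$ if its basis omits $k$ rows of $B_0$. There are at most $m^{2k}$ such bases.

*Step 1: with high probability, every vertex $x$ of distance $k$ satisfies $\|x-x_0\|\le CkL/\sqrt d$.*

For $k>d/2$, this follows from $\mathcal H$. Otherwise, condition on $c_0$, on $B_0$, and on the rows and right-hand sides in $B_0$. The other pairs $(a_l,b_l)$ are then independent, each conditioned on $a_l^\top x_0\le b_l$. Fix the leaving and entering indices, and condition also on the entering pairs. This determines a candidate vertex $x$.

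On $\mathcal H$, we only need to consider $\|A_{B_0}\|\le C$ and $\|x\|,\|x_0\|\le C\sqrt d$. Since $A_{B_0}x_0\ge\mathbf 1$, we also have $\|x_0\|\ge\sqrt d/C$.

Write $x-x_0=\lambda x_0+w$ with $w\perp x_0$, and put $\eta=\|x-x_0\|/\sqrt d$. The set $S$ of rows shared by the two bases has size at least $d/2$, and $\lambda b_S+A_Sw=0$. Hence $|\lambda|\sqrt d\le C\|w\|$. It follows that $\|w\|\ge\eta\sqrt d/C$ and $|\lambda|\le C\eta$.

For a fresh row $a$, the variables $a^\top x_0$ and $a^\top w$ are independent Gaussians, with standard deviations of order $1$ and $\eta$. With constant probability,
$$a^\top x_0\in[1,3/2]\quad\text{and}\quad a^\top(x-x_0)\ge\eta.$$
Its right-hand side then lies in $[a^\top x_0,a^\top x)$ with probability at least $\min(\eta,1/2)$. Since $\eta\le C$, each of the at least $m-2d$ remaining rows independently cuts off $x$ with conditional probability at least $\eta/C$.

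So $x$ is feasible with probability at most $e^{-\eta d/C}$. A union bound over $k$ and the $m^{2k}$ candidates excludes $\eta>C'kL/d$.

*Step 2: with high probability, the distance $k$ of $x(c)$ satisfies $k\le CL$ or $c_0^\top(x(c)-x_0)\ge k^3/(Cd^2)$.*

Condition on a matrix $A$ with row norms at most one, and fix a set $S$ of $j$ rows. We claim that the nominal multipliers of all rows in $S$ lie in $(0,h]$ with probability at most $h^j$. We may assume these rows are linearly independent. Write $c_0=c'-A_S^\top\zeta$ with $c'$ orthogonal to them. The density of $\zeta$ is at most one, by Hadamard's inequality. When all rows in $S$ are tight, the optimizer is the optimizer over that face, which does not depend on $\zeta$. Its multipliers on $S$ equal $\zeta$ plus a constant vector. The event thus confines $\zeta$ to a cube of side $h$.

Likewise, the slacks of $x(c)$ on $S$ all lie in $(0,h]$ with probability at most $h^j$. Indeed, $x(c)$ is then the optimizer of the LP without $S$, which does not depend on $b_S$.

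Put $h_j=j/(2em)$, so that $\binom mjh_j^j\le2^{-j}$. With high probability, for every $j\ge CL$, fewer than $j$ of these multipliers and fewer than $j$ of these slacks lie in $(0,h_j]$. Take $j=\lceil k/4\rceil$. At least $k/2$ of the released rows have both multiplier and slack above $h_j$. The claim follows because $c_0^\top(x(c)-x_0)$ is the sum of the products of these multipliers and slacks.

*Step 3: combining the bounds.*

Given $c_0$, the vector $u$ is independent of the polytope. Concentration on the sphere and a union bound show that, with high probability,
$$|u^\top(x-x_0)|\le C\|x-x_0\|\sqrt{kL/d}$$
for every $k$ and every vertex $x$ of distance $k$. Optimality of $x(c)$ and Step 1 now give
$$c_0^\top(x(c)-x_0)\le t\|c_0\|\,|u^\top(x(c)-x_0)|\le C\sigma(kL)^{3/2}/\sqrt d.$$
Together with Step 2 and $\sigma\ge1/d$, this yields $k\le C\sigma^{2/3}dL$. Step 1 then gives the lemma. ∎

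*Proof of Theorem 8(a).* Let $x^{-i}(c)$ be the optimizer after deleting row $i$. If $X$ or any of these $m$ larger regions is unbounded, put $F=X$; this has probability $e^{-\Omega(d)}$. Otherwise, put $h=C'R\sqrt{L/d}$ and
$$J=\{i\in B_0:\ 0<a_i^\top x^{-i}(c_0)-b_i\le h\}.$$
Let $F$ be the face on which the rows $B_0\setminus J$ are tight. Since $b_i$ is independent of $a_i^\top x^{-i}(c_0)$,
$$\mathbb E\dim F\le mh+o(1)=O(\sigma^{2/3}dL^{5/2}).$$

Suppose $x(c)\notin F$. Then some row $i\in B_0\setminus J$ is slack at $x(c)$, so $x(c)=x^{-i}(c)$ and $a_i^\top x^{-i}(c)<b_i$. Row $i$ has a positive nominal multiplier, so $x^{-i}(c_0)$ violates it. Since $i\notin J$, the violation exceeds $h$. Therefore
$$a_i^\top\bigl(x^{-i}(c_0)-x^{-i}(c)\bigr)>h.$$
The vector in parentheses is independent of $a_i$, and by Lemma 12 it has norm at most $R$ with high probability. For large $C'$, a Gaussian tail bound and a union bound over $i$ give total probability at most $d^{-10}$. ∎

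*Proof of Theorem 8(b).* Let $\Gamma=c^\top(x_0-x(c))$ be the gain from re-optimizing. We show that this gain is large on average, and that a subspace of small dimension cannot provide it.

**The gain is large.** By rotation invariance, take $c_0$ uniform on the sphere of radius $\sqrt d$. Fix a polytope satisfying $\mathcal H$, and put $w=\mathbb E_u\max_{x\in X}u^\top x$ for a uniform unit vector $u$. We have $u/\|Au\|_\infty\in X$ and $\mathbb E\|Au\|_\infty\le C\sqrt{L/d}$. Jensen's inequality gives $w\ge\sqrt{d/L}/C$.

Both $c_0$ and $c$ are rotation invariant, and $g$ is independent of $x_0$. Hence $\mathbb E\Gamma=w(\mathbb E\|c\|-\sqrt d)$. Gaussian integration by parts gives
$$\frac{d}{d\sigma}\mathbb E\|c\|=\sigma(d-1)\,\mathbb E\frac1{\|c\|}\ge\frac{\sigma(d-1)}{\sqrt{2d}}.$$
Integrating in $\sigma$,
$$\mathbb E[\Gamma\,1_{\mathcal H}]\ge\frac{\sigma^2d}{C\sqrt L}.\tag{4}$$

**A small subspace limits the gain.** Condition on $X$ and $c_0$, and define
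$$\Gamma_R(g)=\max\{c^\top(x_0-x):x\in X,\ \|x-x_0\|\le R\}.$$
This function of $g$ is $\sigma R$-Lipschitz. It equals $\Gamma$ whenever $\|x(c)-x_0\|\le R$. Call $(X,c_0)$ good if $\mathcal H$ holds and this last inequality has conditional probability at least $0.9$. By Lemma 12 and Markov's inequality, the pair is good with probability $1-O(d^{-20})$.

Fix a good pair. Let $V$ have dimension $k=k^\star(1/2)$ and contain $x(c)$ with probability at least $1/2$. Every vertex of $X$ in $V$ is a vertex of $X\cap V$, so there are at most $m^k$ of them. Each of the following events has probability at least $1-e^{-9/2}$:

- $\Gamma_R\ge\mathbb E_g\Gamma_R-3\sigma R$;
- $g^\top(x_0-v)\le R(\sqrt{2k\log m}+3)$ for every vertex $v\in V$ within distance $R$ of $x_0$.

Hence some $g$ satisfies both of these, together with $x(c)\in V$ and $\|x(c)-x_0\|\le R$. For this $g$, we have $\Gamma_R=\Gamma\le\sigma g^\top(x_0-x(c))$. It follows that
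$$\mathbb E_g\Gamma_R\le\sigma R\bigl(\sqrt{2k\log m}+6\bigr).$$

Now average over $(X,c_0)$. Since $\mathbb E[\Gamma^21_{\mathcal H}]=O(d^2)$, the exceptional events contribute $O(d^{-9})$ by Cauchy–Schwarz. This is negligible in (4). Jensen's inequality gives
$$\sqrt{2\log m\cdot\mathbb E\,k^\star(1/2)}+6\ \ge\ \frac{\sigma d}{CR\sqrt L}=\frac{\sigma^{1/3}\sqrt d}{C'L^{5/2}}.$$
The right-hand side tends to infinity because $\sigma\ge1/d$. Therefore $\mathbb E\,k^\star(1/2)=\Omega(\sigma^{2/3}d/L^6)$. ∎
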